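\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Jd}{J_{\max,\delta}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{The Exact Rate of Convergence for a Single Joinpoint Changepoint Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A joinpoint is a time at which a continuous linear trend changes its slope. The usual test for a joinpoint maximizes a standardized slope change estimator over a trimmed set of candidate times, and Shi and Lund identified its null limit as the supremum of a Gaussian process. This paper finds the exact order of the error in that limit theorem for all independent and identically distributed errors with finite variance. The Kolmogorov distance is $O(1/n)$ if and only if the errors have a finite fourth moment, and it is never $o(1/n)$. For heavier tails, its order is that of a truncated fourth moment. Under four moments, we also derive an Edgeworth expansion with remainder $o(1/n)$. No smoothness of the error distribution is assumed, so lattice errors are covered.
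\end{abstract}

\noindent\textbf{Keywords:} Berry--Esseen Bound, Edgeworth Expansion, Gaussian Process, Joinpoint Model, Supremum.

\section{Introduction}

Many changepoint questions concern a trend that bends without jumping. Joinpoint regressions describe this situation and are routinely fitted to cancer rates \citep{kim} and global temperatures \citep{beaulieu}. These records are often short and need not be Gaussian. A user of asymptotic critical values therefore needs to know how quickly the asymptotics take hold and which features of the errors slow them down.

The null distribution is nonstandard because the changepoint time is not identified when no change occurs \citep{feder}. For Gaussian errors, \citet{davies} and \citet{knowles} approximate significance levels by upcrossing and tube formulas. For general independent and identically distributed (IID) errors, \citet{shilund} identify the limit of the trimmed maximum statistic and tabulate its quantiles. Their theorem gives no rate.

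General tools give rates near $n^{-1/2}$. The coupling of \citet{kmt} yields $n^{-1/2}\log n$ under exponential moments. Recent central limit theorems over rectangles reach $n^{-1/2}$, up to logarithms, for light tails and arbitrary covariances \citep{cckk26,lopes}; the first of these papers also shows that symmetry alone cannot improve the general rate. For maxima of ordinary partial sums, $n^{-1/2}$ is the true order, even with Gaussian steps \citep{nagaev,siegmund}. The Banach space expansions of \citet{gotze} require smooth functionals. The expansion over rectangles of \citet{koike} requires Stein kernels, and its error bound contains a negative power of the smallest covariance eigenvalue, which is $O(n^{-2})$ here.

This paper shows that the joinpoint statistic converges at the much faster rate $1/n$, with no logarithmic factor, exactly when the errors have four moments. It also identifies the $1/n$ term and finds the exact order when the fourth moment is infinite. The closest analogues that we know concern a single sum: \citet{klartag} obtain the rate $1/n$ for suitably weighted sums without Cram\'er's condition, and \citet{hall} derives exact orders in terms of truncated moments.

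\section{Model and Changepoint Test Statistic}

The single joinpoint model is
\[
X_t=\mu+\alpha t+\beta(t-k)_+ +\epsilon_t,\qquad 1\le t\le n,
\]
where the errors are IID copies of a variable $\epsilon$ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\hat\beta_k$ be the least squares estimator of $\beta$ for a given $k$. For a fixed $\delta\in(0,1/2)$, the hypothesis $H_0:\beta=0$ is tested with
\[
\Jd=\max_{k:\,\delta<k/n<1-\delta}|J_k|,\qquad
J_k=\frac{\hat\beta_k}{\mathrm{Var}(\hat\beta_k)^{1/2}}.
\]
As in \citet{shilund}, the denominator contains the true variance, so we take $\sigma=1$. All probabilities are computed under $H_0$.

To describe the limit, put
\[
\phi_z(u)=(u-z)_+-u^2(2-u)+zu^2(3-2u),\qquad 0\le z,u\le1 .
\]
As a function of $z$, this is the residual of the hinge $(z-u)_+$ after projection onto the affine functions in $L^2[0,1]$. Integration gives
\[
\int_0^1\phi_z(u)\phi_z(v)\,dz=\tfrac16u^2(1-v)^2(3v-u-2uv),\qquad u\le v .
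\]
With $W$ a standard Brownian motion and $\omega(u)=\{u^3(1-u)^3/3\}^{1/2}$, define
\[
U(u)=\int_0^1\phi_z(u)\,dW(z),\qquad G=U/\omega,\qquad g_z=\phi_z/\omega .
\]
Then $G$ is the Gaussian process of \citet{shilund}. Writing
\[
F_\delta(x)=P\Big(\sup_{[\delta,1-\delta]}|G|\le x\Big),\qquad
\Delta_n=\sup_x\big|P(\Jd\le x)-F_\delta(x)\big|,
\]
their theorem states that $\Delta_n\to0$. The speed of convergence is governed by
\[
\rho_n=E\min(\epsilon^2,\epsilon^4/n).
\]
Note that $\rho_n\to0$ and that $n\rho_n$ increases to $E\epsilon^4\in[1,\infty]$.

\begin{theorem}\label{thm:rate}
The following hold for every error distribution with mean zero and variance one.
\begin{enumerate}
\item[(a)] $\Delta_n=O(\rho_n)$.
\item[(b)] If $E\epsilon^4=\infty$, then $\liminf_n\Delta_n/\rho_n>0$.
\item[(c)] If $E\epsilon^4<\infty$, then $\limsup_n n\Delta_n>0$.
\end{enumerate}
In particular, $\Delta_n=O(1/n)$ if and only if $E\epsilon^4<\infty$, and $\Delta_n$ is never $o(1/n)$.
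\end{theorem}

For example, Student errors with three, four, and five degrees of freedom give the orders $n^{-1/2}$, $n^{-1}\log n$, and $n^{-1}$, respectively.

The $1/n$ term is determined by the response of the limit law to one or two added kinks. Set
\[
\Theta_x(a,b)=\int_0^1\!\!\int_0^1P\Big(\sup_{[\delta,1-\delta]}|G+ag_z+bg_{z'}|\le x\Big)\,dz\,dz',
\qquad \Psi_x(a)=\Theta_x(a,0),
\]
and let $\partial_yf=\{f(3y)-3f(2y)+3f(y)-f(0)\}/(6y^3)$. The Appendix shows that bounded functions $q_0,q_1,q_2$, depending only on $\delta$, are defined by
\begin{align}
\Psi_x(a)&=F_\delta(x)+q_0(x)a^2+q_1(x)a^4+O(|a|^{4.9}),\label{eq:q1}\\
q_2(x)&=\tfrac12\lim_{y\downarrow0}(\partial_y\otimes\partial_y)\Theta_x .\label{eq:q2}
\end{align}
Both relations hold uniformly in $x$. Finally, let $\delta_n=(\lfloor n\delta\rfloor+1)/n$ be the smallest admissible value of $k/n$, and let $\ell_\delta=2\log\{(1-\delta)/\delta\}$.

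\begin{theorem}\label{thm:edge}
Suppose that $E\epsilon^4<\infty$, and put $\kappa_3=E\epsilon^3$ and $\kappa_4=E\epsilon^4-3$. Uniformly in $x$,
\begin{equation}\label{eq:edge}
P(\Jd\le x)=F_{\delta_n}(x)+\frac{\kappa_4q_1(x)+\kappa_3^2q_2(x)}{n}+o\Big(\frac1n\Big).
\end{equation}
Moreover, $q_1(x)\sim-\gamma_\delta x^4\{1-F_\delta(x)\}$ as $x\to\infty$, where
\begin{equation}\label{eq:gamma}
\gamma_\delta=\frac3{40}\left[\frac{1-2\delta}{\ell_\delta}\left(\frac{2}{\delta(1-\delta)}+8\right)-3\right]>0 .
\end{equation}
\end{theorem}

The expansion holds even for two-point errors, with no lattice correction. Table~\ref{tab} lists the constants at the trimming levels used by \citet{shilund}.

\begin{table}[ht]
\centering
\caption{Constants in Theorem~\ref{thm:edge}.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\delta$ & 0.01 & 0.05 & 0.10\\
\midrule
$\ell_\delta$ & 9.190 & 5.889 & 4.394\\
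$\gamma_\delta$ & 1.455 & 0.349 & 0.188\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds extend to the joint law of the $J_k$. Let $\lambda_n=E\min(\epsilon^2,|\epsilon|^3/\sqrt n)$.

\begin{theorem}\label{thm:rect}
Let $\mathbf J$ and $\mathbf G$ have coordinates $J_k$ and $G((k-\frac12)/n)$ for $\delta<k/n<1-\delta$. Then $P(\mathbf J\in R)-P(\mathbf G\in R)$ is $O(\lambda_n)$ uniformly over all products $R$ of closed intervals, bounded or not. It is $O(\rho_n)$ uniformly over those with $R=-R$.
\end{theorem}

This covers arbitrarily weighted and one-sided statistics. A change in the mean of the data only translates $\mathbf J$. Hence, under three moments, the Gaussian approximation to the power is accurate to $O(n^{-1/2})$ uniformly over all mean functions.

The proofs rest on two facts. First, adding noise of size about $n^{-3/2}$ to the process $\{J_k\}$ makes its law almost a convolution with a fixed multiple of the interpolated limit process. Second, a kink of size $a$ can be absorbed by a Cameron--Martin shift, except for a piece of width $a^2$ and height $|a|^3$. On average over the location of the kink, this piece affects the event of interest with probability about $|a|^5$. That is enough smoothness for a fourth order expansion.

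\section{Application}

Let $x$ be the 95th percentile of $F_\delta$. By Theorem~\ref{thm:edge}, the test that rejects when $\Jd>x$ has size
\[
0.05-\{F_{\delta_n}(x)-F_\delta(x)\}-\frac{\kappa_4q_1(x)+\kappa_3^2q_2(x)}n+o\Big(\frac1n\Big).
\]
As an illustration, take the design of the temperature analysis in \citet{shilund}, where $n=174$, $\delta=0.05$, and $x=2.658$. Here $\delta_n=9/174$. By Rice's formula and the stationary representation (\ref{eq:stat}), the term in braces lies between zero and
\[
\frac{\sqrt3}{2\pi}(\ell_\delta-\ell_{\delta_n})e^{-x^2/2}<0.0006 .
\]
Replacing $q_1$ by its tail form suggests that each unit of excess kurtosis adds about $0.005$ to the size. This last figure is only an indication of magnitude, since $2.658$ is not far into the tail. What the theorem does establish is that, at high thresholds, the kurtosis term raises the rejection rate when $\kappa_4>0$. Its relative effect at such a threshold is nearly eight times larger for $\delta=0.01$ than for $\delta=0.10$.

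\section{Conclusion}

The Gaussian limit of the trimmed joinpoint statistic is accurate to order $1/n$ under four moments, and neither the order nor the moment condition can be improved. The leading error comes from the rounding of the trimming fraction, the kurtosis, and the squared skewness. The results concern the statistic as \citet{shilund} define it, with IID errors, the true variance, and a fixed $\delta$. They do not cover an estimated variance, serial dependence, or $\delta\to0$, and the constants in the error bounds are not explicit.

\section{Data Statement}

No data were analyzed. The sample size and critical value in Section~3 are quoted from \citet{shilund}.

\section{Appendix: derivation of the results}

The letters $\mu$ and $\beta$ are reused below. We assume that $n$ is large and write $z_t=(t-\frac12)/n$. Paths are viewed as elements of $C(I)$, where $I=[\delta/2,1-\delta/2]$, with supremum norm $\|\cdot\|$. Constants $C$ may depend on $\delta$, the error law, and the fixed numbers $\tau$ and $K$ below. They never depend on $n$ or on the objects $h_0$, $A$, $p$, and $s$ introduced below. Fix $\eta=10^{-3}$ and $M=20000$.

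\subsection{Tubes and Gaussian shifts}

A \emph{tube} is a set
\[
A=\{f\in C(I):A_-(u)\le f(u)\le A_+(u)\text{ for all }u\in I\},
\]
where $A_\pm$ are arbitrary extended real functions. For real $\varepsilon$, the tube $A^\varepsilon$ has bounds $A_\pm\pm\varepsilon$. Let $V(f)$ be the set of $u$ at which $f$ violates the bounds of $A$. Translates of tubes are tubes.

Let $\Pi$ be either linear interpolation at the multiples of $h_0=1/d\le\delta/4$, with $d$ an integer, or the identity, in which case $h_0=0$. For a fixed $\tau>0$, put $\Gamma=\tau\Pi U$, and let $|\cdot|_\Gamma$ be its Cameron--Martin norm in $C(I)$. For $f$ in the Sobolev space $H^2[0,1]$,
\begin{equation}\label{eq:cm}
|\Pi f|_\Gamma\le C\|f\|_{H^2}.
\end{equation}
To see this, multiply $f$ by a fixed smooth cutoff that equals one on $[\delta/4,1-\delta/4]$ and vanishes near $0$ and $1$. The product $\tilde f$ satisfies $\Pi\tilde f=\Pi f$ on $I$. Since $\tilde f''$ is orthogonal to affine functions, $\tilde f(u)=\int\phi_z(u)\tilde f''(z)\,dz$, which gives (\ref{eq:cm}).

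Given a tube $A$, let $p\in(0,1]$ satisfy $P(\Gamma\notin A)\le p$, and put $L=\{1+\log(1/p)\}^{1/2}$. Only Section~\ref{sec:lower} uses values other than $p=L=1$.

\begin{lemma}\label{lem:shift}
Let $B$ be a Borel set with $P(\Gamma\in B)\le p$, and let $|g|_\Gamma\le K/L$. Then:
\begin{enumerate}
\item[(a)] $P(\Gamma+g\in B)\le Cp\,\{P(\Gamma\in B)/p\}^{1-\eta}$.
\item[(b)] If $|f|_\Gamma<\infty$ and $j\le M$, the $j$th derivative of $a\mapsto P(\Gamma+g+af\in B)$ at zero is at most $Cp(L|f|_\Gamma)^j$ in absolute value.
\item[(c)] $P(\Gamma\in A^\varepsilon\setminus A)\le CpL\varepsilon$ for all $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cameron--Martin formula and H\"older's inequality give
\[
P(\Gamma+g\in B)\le P(\Gamma\in B)^{1-\vartheta}\exp\{|g|_\Gamma^2/(2\vartheta)\},\qquad0<\vartheta<1 .
\]
Take $\vartheta=\eta/L^2$, so that $p^{-\vartheta}\le e^\eta$. This proves (a).

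The derivative in (b) equals $|f|_\Gamma^j\,E[\mathrm{He}_j(Z);\Gamma+g\in B]$, where $Z$ is standard normal and $\mathrm{He}_j$ is the Hermite polynomial. By (a), the event $|Z|\le2L$ contributes at most $CpL^j$ to the expectation. Its complement contributes at most $Ce^{-L^2}\le Cp$.

Part (c) is trivial for $\varepsilon\ge1/L$. Otherwise, let $B$ be the set of paths that exceed $A_+$ somewhere. By (b) with $f\equiv1$, we have $P(\Gamma\in B)-P(\Gamma-\varepsilon\in B)\le CpL\varepsilon$. The lower boundary is treated in the same way.
\end{proof}

\subsection{Local perturbations}

Write $\Omega(f)=P(\Gamma+f\in A)$. Let $\mu$ be Lebesgue measure on $[0,1]$ or, if $h_0\ge1/n$, the uniform law on $z_1,\dots,z_n$. In both cases, $\mu[z-h,z+h]\le3h$ for $h\ge h_0$. Call a measurable family $(v_z)$ in $C(I)$ an \emph{$h$-family} if
\[
v_z=0\ \text{ outside }\ \cW_z=[z-Kh,z+Kh],\qquad \|v_z\|\le\varepsilon:=Kh^{3/2}/L .
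\]
The next proof counts influential locations from outside the tube, where a path reveals the place of its violation. This idea is familiar from bounds on average sensitivity \citep{boppana,kane}.

\begin{lemma}\label{lem:local}
Let $h_0\le h'\le h\le1$ with $h'>0$. Let $(v_z)$ be an $h$-family and $(v'_{z'})$ an $h'$-family. Let $g$ depend measurably on the variables of integration, with $|g|_\Gamma\le K/L$. Then
\begin{equation}\label{eq:one}
\int|\Omega(g+v_z)-\Omega(g)|\,\mu(dz)\le Cp\,h^{5(1-\eta)/2}.
\end{equation}
If $p=1$, then also
\begin{multline}\label{eq:two}
\iint|\Omega(g+v_z+v'_{z'})-\Omega(g+v_z)-\Omega(g+v'_{z'})+\Omega(g)|\,\mu(dz)\,\mu(dz')\\
\le C(h^{5/2}h')^{(1-\eta)^2}.
\end{multline}
\end{lemma}

\begin{proof}
Let $\cE_z$ consist of those $f\in A^\varepsilon$ with $V(f)\subset\cW_z$ for which $f(u)>A_+(u)-\varepsilon$ or $f(u)<A_-(u)+\varepsilon$ at some $u\in\cW_z\cap I$. If exactly one of $f$ and $f+v_z$ lies in $A$, then $f\in\cE_z$.

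Let $\cW_z^*=[z-(K+3)h,z+(K+3)h]$. Applying $\Pi$ to a smooth bump and using (\ref{eq:cm}), we obtain a function $\chi_z$ with values in $[0,1]$ that equals one on $\cW_z$, vanishes outside $\cW_z^*$, and has $|\chi_z|_\Gamma\le Ch^{-3/2}$. If $f\in\cE_z$, then one of $f\pm\varepsilon\chi_z$ lies in
\[
B_z=\{f\in A^{2\varepsilon}\setminus A:\ V(f)\subset\cW^*_z\}.
\]
A given path lies in $B_z$ only for $z$ in a set of $\mu$-measure at most $Ch$. Hence Lemma~\ref{lem:shift}(c) gives $\int P(\Gamma\in B_z)\,\mu(dz)\le Cph^{5/2}$. Apply Lemma~\ref{lem:shift}(a) to the shifts $g\pm\varepsilon\chi_z$, and then Jensen's inequality, to get
\begin{equation}\label{eq:graze}
\int P(\Gamma+g\in\cE_z)\,\mu(dz)\le Cp\,h^{5(1-\eta)/2}.
\end{equation}
This proves (\ref{eq:one}).

For (\ref{eq:two}), mark the objects at scale $h'$ with primes. Call $(z,z')$ \emph{far} if $\cW_z^*$ and $\cW_{z'}^{\prime*}$ are disjoint, and \emph{near} otherwise.

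For a far pair, the mixed difference of $\one_A$ at $f$ is the product of $\one\{V(f)\subset\cW_z\cup\cW'_{z'}\}$ and one first difference for each window. If it is nonzero, then for some choice of signs, $f\pm\varepsilon\chi_z\pm\varepsilon'\chi'_{z'}$ lies in
\[
B_{z,z'}=\{f\in A^{2\varepsilon}:\ V(f)\subset\cW^*_z\cup\cW^{\prime*}_{z'}\text{ and }V(f)\text{ meets both windows}\}.
\]
For a path in $B_{z,z'}$, one window contains $\inf V(f)$ and the other contains $\sup V(f)$. This confines $(z,z')$ to a set of measure at most $Chh'$. Therefore the integral of $P(\Gamma\in B_{z,z'})$ over far pairs is at most $Chh'\varepsilon$. By Lemma~\ref{lem:shift}(a) and Jensen's inequality, far pairs contribute at most $C(h^{5/2}h')^{1-\eta}$.

For a near pair, bound the integrand by
\[
\sum_{i=0}^1|\Omega(g+iv_z+v'_{z'})-\Omega(g+iv_z)|\le C\sum_{i=0}^1P(\Gamma+iv_z\in B'_{z'})^{1-\eta}.
\]
Let $\tilde\cE_z$ be $\cE_z$ with $K$ replaced by $3(K+3)$. If $(z,z')$ is near and $f+iv_z\in B'_{z'}$, then $f\in\tilde\cE_z$. Since $v_z$ does not depend on $z'$, it follows that
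\[
\int_{\text{near}}P(\Gamma+iv_z\in B'_{z'})\,\mu(dz')\le Ch'P(\Gamma\in\tilde\cE_z).
\]
Now use (\ref{eq:graze}) for $\tilde\cE_z$ and Jensen's inequality once more.
\end{proof}

\subsection{Smoothness in the size of a kink}

Put $r_0=h_0^{1/2}$ and $\varphi_z=\Pi\phi_z$. An \emph{$r$-difference} is a functional
\[
Df=\sum_{j=0}^M(-1)^j\binom Mjf(a+jy)
\]
whose nodes $a+jy$ all lie in $[-r,r]$.

\begin{lemma}\label{lem:diff}
Let $r,r'\in[r_0,1]$ be positive. Let $(D_z)$ and $(D'_{z'})$ be measurable families of $3r$-differences and $3r'$-differences, acting on $a$ and $b$, respectively. Then
\begin{align}
\int|D_z\,\Omega(a\varphi_z/L)|\,\mu(dz)&\le Cp\,r^{4.9},\label{eq:d1}\\
\iint|D_zD'_{z'}\,\Omega(a\varphi_z+b\varphi_{z'})|\,\mu(dz)\,\mu(dz')&\le C(rr')^{3.1}.\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
Let $h=r^{2-\eta}\in[h_0,1]$. Obtain $\phi_z^h$ from $\phi_z$ by replacing $(u-z)_+$ with $(u-z+h)^2/(4h)$ on $|u-z|\le h$, and put $\varphi_z^h=\Pi\phi_z^h$. Then $|\varphi^h_z|_\Gamma\le Ch^{-1/2}$ by (\ref{eq:cm}). Also, $\varphi_z-\varphi_z^h$ is bounded by $h/4$ and vanishes outside $[z-2h,z+2h]$.

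Thus, at each node $a$ of $D_z$, the functions $g=a\varphi_z^h/L$ and $v_z=a(\varphi_z-\varphi_z^h)/L$ satisfy the conditions of Lemma~\ref{lem:local}. Lemma~\ref{lem:shift}(b), with $B$ the complement of $A$, gives
\begin{equation}\label{eq:smooth}
|D_z\,\Omega(a\varphi^h_z/L)|\le Cp\,(rh^{-1/2})^M=Cp\,r^{10}.
\end{equation}
Put $\vartheta=0.997\le(1-\eta/2)(1-\eta)^2$. By (\ref{eq:one}) and (\ref{eq:smooth}), the left side of (\ref{eq:d1}) is at most $Cpr^{5\vartheta}$, which suffices.

For (\ref{eq:d2}), take $p=1$ and assume that $r'\le r$. Fix $z$ and a node $a$, and absorb $a\varphi_z$ into the tube. The bound just proved shows that the left side of (\ref{eq:d2}) is at most $C(r')^{5\vartheta}$. If $r'\le r^2$, then $r'\le(rr')^{2/3}$ and we are done.

If $r'>r^2$, let $h'=(r')^{2-\eta}$. By (\ref{eq:two}), at a cost of $C(r^5r'^2)^\vartheta$ we may replace $\Omega(a\varphi_z+b\varphi_{z'})$ by
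\[
\Omega(a\varphi_z^h+b\varphi_{z'})+\Omega(a\varphi_z+b\varphi_{z'}^{h'})-\Omega(a\varphi^h_z+b\varphi^{h'}_{z'}).
\]
Each of these terms satisfies (\ref{eq:smooth}) in at least one variable, so its mixed difference is at most $Cr^{10}\le Cr^5r'^2$. We now have the two bounds $C(r')^{5\vartheta}$ and $C(r^5r'^2)^\vartheta$. Their geometric mean with weights $3/8$ and $5/8$ is $C(rr')^{25\vartheta/8}$, and $25\vartheta/8>3.1$.
\end{proof}

For $\beta\in\{3.1,4.9\}$, a \emph{test functional} $\cL$ is either evaluation at a real point or $r^{-\beta}D$, where $D$ is an $r$-difference and $r\in[r_0,1]$ is positive. For bounded Borel functions of one and two variables, respectively, define
\[
\|f\|_\beta=\sup_{\cL}|\cL f|,\qquad \|f\|_\beta=\sup_{\cL,\cL'}|(\cL\otimes\cL')f| .
\]
These norms are largest when $r_0=0$, and $\|f\|_{3.1}\le\|f\|_{4.9}$. Test functionals commute with integration in the other variable. Hence, if finite signed measures $\nu,\nu'$ satisfy $|\nu f|\le c\|f\|_\beta$ and $|\nu'f|\le c'\|f\|_\beta$ for all $f$ of one variable, then
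\begin{equation}\label{eq:tensor}
|(\nu\otimes\nu')f|\le cc'\|f\|_\beta .
\end{equation}

The next lemma follows the classical argument of \citet{campanato}. It uses the theorem of \citet{whitney}: a bounded function on $[-r,r]$ is uniformly within $C_M\sup|Df|$ of a polynomial of degree less than $M$, where the supremum is over all $r$-differences.

\begin{lemma}\label{lem:taylor}
If $\|f\|_\beta\le1$, there are coefficients $|c_k|\le C$ such that
\[
\Big|f(a)-\sum_{0\le k<\beta}c_ka^k\Big|\le C(|a|^\beta+r_0^\beta),\qquad a\in\mathbb R .
\]
If $f$ is even, the odd coefficients can be taken to be zero. For $|a|\le1$, only the values of $f$ on $[-1,1]$ are needed.
\end{lemma}

\begin{proof}
For each $j\ge0$ with $2^{-j}\ge r_0$, choose a polynomial $\sum_{k<M}c_{k,j}a^k$ within $C2^{-j\beta}$ of $f$ on $[-2^{-j},2^{-j}]$. Equivalence of norms on polynomials gives $|c_{k,0}|\le C$ and $|c_{k,j+1}-c_{k,j}|\le C2^{j(k-\beta)}$.

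For $k>\beta$, summation gives $|c_{k,j}|\le C2^{j(k-\beta)}$. For $k<\beta$, let $c_k$ be the last value of $c_{k,j}$, or its limit if $r_0=0$. Then $|c_{k,j}-c_k|\le C2^{j(k-\beta)}$. For $|a|\le1$, use the largest $j$ with $2^{-j}\ge\max(|a|,r_0)$, letting $j\to\infty$ if this maximum is zero. For $|a|>1$, the claim follows from $|f|\le1$. If $f$ is even, average the bounds at $a$ and $-a$.
\end{proof}

For a tube $A$, put
\[
\Theta_A(a,b)=\int_0^1\!\!\int_0^1P(U+a\phi_z+b\phi_{z'}\in A)\,dz\,dz',\qquad\Psi_A(a)=\Theta_A(a,0).
\]
A point evaluation in one variable only translates the tube. Thus Lemma~\ref{lem:diff}, with $\Pi$ the identity and $\tau=1$, gives
\begin{equation}\label{eq:norms}
\|\Psi_A\|_{4.9}+\|\Theta_A\|_{3.1}\le C\qquad\text{with }r_0=0 .
\end{equation}
The functions $\Psi_x$ and $\Theta_x$ are of this form, and $\Psi_x$ is even. Lemma~\ref{lem:taylor} therefore proves (\ref{eq:q1}). It also shows that
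\begin{equation}\label{eq:third}
|\partial_yf-c_3|\le Cy^{0.1}\qquad\text{if }\|f\|_{3.1}\le1\text{ and }r_0<y\le1 .
\end{equation}
By (\ref{eq:tensor}) and (\ref{eq:third}), $(\partial_y\otimes\partial_y)\Theta_x$ is bounded and uniformly Cauchy as $y\downarrow0$. This justifies (\ref{eq:q2}).

From now until Section~\ref{sec:lower}, $\Pi$ is interpolation with
\[
d=\lceil n^{0.99}\rceil,\qquad h_0=1/d,\qquad m=nh_0\sim n^{0.01}.
\]
Then $nr_0^{3.1}=o(n^{-1/2})$ and $nr_0^{4.9}=o(n^{-1})$. With $Z$ standard normal, define
\[
\nu_nf=n\{Ef(\epsilon/\sqrt n)-Ef(Z/\sqrt n)\}.
\]

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item[(a)] $|\nu_nf|\le C\lambda_n\|f\|_{3.1}$ and $|(\nu_n\otimes\nu_n)f|\le C\lambda_n^2\|f\|_{3.1}$.
\item[(b)] If the $f_n$ are even and $\|f_n\|_{4.9}\le C$, then $\nu_nf_n=O(\rho_n)$. If also $f_n\to0$ locally uniformly, then $\nu_nf_n=o(\rho_n)$.
\item[(c)] If $E\epsilon^4<\infty$, then for each fixed $y\in(0,1)$,
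\[
|n(\nu_n\otimes\nu_n)f-\kappa_3^2(\partial_y\otimes\partial_y)f|\le C\{y^{0.1}+o(1)\}\|f\|_{3.1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\nu_n$ annihilates quadratics and has total variation at most $2n$. Also, $\sqrt n\lambda_n$ and $n\rho_n$ are bounded away from zero. If $\|f\|_{3.1}\le1$, Lemma~\ref{lem:taylor} and the boundedness of $f$ give
\[
|f(a)-c_0-c_1a-c_2a^2|\le C\{\min(a^2,|a|^3)+r_0^{3.1}\}.
\]
This and (\ref{eq:tensor}) prove (a).

In (b), the corresponding bound is $|f_n(a)-c_0-c_2a^2|\le C\{\min(a^2,a^4)+r_0^{4.9}\}$, which gives the first claim. If $f_n\to0$ locally uniformly, then Lemma~\ref{lem:taylor} on $[-r,r]$ gives $\limsup_n|c_k|\le Cr^{4.9-k}$ for every $r\in(0,1)$. Hence the coefficients tend to zero, and
\[
|f_n(a)-c_0-c_2a^2|\le
\begin{cases}
\{Cr^{0.9}+o(1)\}a^4+Cr_0^{4.9},&|a|\le r,\\
o(1),&r<|a|\le1/r,\\
\{Cr^2+o(1)\}a^2,&|a|>1/r .
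\end{cases}
\]
Thus $\limsup_n|\nu_nf_n|/\rho_n\le Cr^{0.9}$, and $r$ is arbitrary.

In (c), Lemma~\ref{lem:taylor} gives $|\sqrt n\,\nu_nf-\kappa_3c_3|\le Cn^{3/2}(n^{-1.55}+r_0^{3.1})=o(1)$ when $\|f\|_{3.1}\le1$. Combine this with (\ref{eq:third}) and (\ref{eq:tensor}).
\end{proof}

\subsection{Extracting a Gaussian component}

For $s\in[0,1]$, let $\xi_1,\dots,\xi_n$ be IID, each drawn from the error law with probability $s$ and from $N(0,1)$ otherwise. Put
\[
S=n^{-1/2}\sum_{t=1}^n\xi_t\phi_{z_t}.
\]

Fix an odd integer $Q\ge4/\delta$. For $c\in\{1,2,3\}$, pair each $t$ satisfying $2t-1\equiv c\pmod Q$ and $Qz_t<1$ with the index $t'$ for which $z_{t'}=Qz_t$. Let $\mathcal C_c$ be the set of all indices in these pairs. Since $Q$ divides $2t'-1$, the pairs are disjoint, and so are $\mathcal C_1,\mathcal C_2,\mathcal C_3$. For each $c$, the points $z_{t'}$ run through $(0,1)$ with spacing $Q^2/n$.

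Only knots in $[\delta/4,1-\delta/4]$ affect an interpolant on $I$. At such a knot $u$,
\[
\theta_z(u):=\phi_z(u)-\phi_{z/Q}(u)=(z-u)_+-z(1-1/Q)(1-3u^2+2u^3).
\]
This vanishes at $z=0$ and is linear in $z$ between knots. Let $\Lambda_j$ be the hat function at $jh_0$. Put $e_j=\Pi\theta_{jh_0}$ for $1\le j\le d$, and $e_0=e_{-1}=0$. Then
\begin{equation}\label{eq:hats}
\Pi\theta_z=\sum_{j=1}^d\Lambda_j(z)e_j .
\end{equation}
Using IID standard normal variables $Z_j$ independent of the $\xi_t$, define
\[
N=h_0^{1/2}\sum_{j=1}^dZ_j(e_j-2e_{j-1}+e_{j-2}),\qquad
Y=N+\Pi S,\qquad
Y_c=N+n^{-1/2}\sum_{t\in\mathcal C_c}\xi_t\varphi_{z_t}.
\]
On $I$, we have $e_j-2e_{j-1}+e_{j-2}=h_0\Lambda_{j-1}$ for $j\ge2$, and $\|e_1\|\le h_0$. Hence
\begin{equation}\label{eq:noise}
\|N\|\le2h_0^{3/2}\max_j|Z_j| .
\end{equation}
Let $\mathcal G_c$ be generated by the unordered values $\{\xi_t,\xi_{t'}\}$ of the pairs in class $c$. Call a law \emph{smooth} if it is the convolution of some probability law with the law of $\Gamma=\tau\Pi U$. Mixtures of smooth laws are smooth.

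\begin{lemma}\label{lem:component}
There is a $\tau>0$, independent of $n$, $s$, and $c$, with the following property. Outside a $\mathcal G_c$-event of probability at most $Cn^{-10}$, the conditional law of $Y_c$ given $\mathcal G_c$ is within total variation distance $Cn^{-10}$ of a smooth law. Consequently, so is the unconditional law.
\end{lemma}

\begin{proof}
\emph{Step 1: sums over cells.} Put $\zeta_t=\frac12(\xi_{t'}-\xi_t)\one\{|\xi_{t'}-\xi_t|\le K_0\}$. Since $\max\{s^2,(1-s)^2\}\ge1/4$, we can fix $K_0$ so that $\inf_sE\zeta_t^2>0$. Condition on $\mathcal G_c$ and on the order within those pairs whose difference exceeds $K_0$. The $|\zeta_t|$ are then fixed, and their signs are independent and fair. By (\ref{eq:hats}), $Y_c$ equals a fixed function plus
\begin{equation}\label{eq:cells}
h_0^{1/2}\sum_{j=1}^d\big\{\iota_jT_j+Z_j(e_j-2e_{j-1}+e_{j-2})\big\}.
\end{equation}
Here $\iota_j(y_1,y_2)=y_1e_{j-1}+y_2e_j$, and the conditionally independent vectors $T_j\in\mathbb R^2$ are
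\[
T_j=m^{-1/2}\sum_{t:\,(j-1)h_0<z_{t'}\le jh_0}\zeta_t\,\big(\Lambda_{j-1}(z_{t'}),\Lambda_j(z_{t'})\big).
\]
Their conditional covariance matrices $\Sigma_j$ are bounded and $\mathcal G_c$-measurable, with
\[
E\Sigma_j=\frac{E\zeta_t^2}{6Q^2}\begin{pmatrix}2&1\\1&2\end{pmatrix}+O(1/m).
\]
By Hoeffding's inequality, there is a $\tau>0$ such that all eigenvalues of all the $\Sigma_j$ exceed $2\tau^2$, except with probability $Cde^{-m/C}=O(n^{-10})$. We work on this event.

\emph{Step 2: one cell.} Let $\mathbf Z$ and $\mathbf Z_j$ be independent standard normal vectors in $\mathbb R^2$, and fix $\tau_1>0$. We construct a vector $R_j$, independent of them, such that
\begin{equation}\label{eq:onecell}
d_{\rm TV}(T_j+\tau_1\mathbf Z,\ R_j+\tau\mathbf Z_j+\tau_1\mathbf Z)\le Cn^{-11}.
\end{equation}
The construction removes a Gaussian factor from an Edgeworth density. It resembles the reverse heat flow of \citet{erdos}.

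The characteristic function of $T_j$ is a product of at most $m$ cosines, each with argument $O(|y|/\sqrt m)$. Taylor expansion of the logarithm, and then of the exponential, writes it as
\[
e^{-y^\top\Sigma_jy/2}\{1+P_j(y)+O(m^{-1200})\},\qquad|y|\le\log m .
\]
Here $P_j$ is a real even polynomial of bounded degree, with coefficients $O(1/m)$ and $P_j(0)=0$. Let $\varrho_j$ have Fourier transform $e^{-y^\top\Sigma_jy/2+\tau^2|y|^2/2}\{1+P_j(y)\}$. Then $\varrho_j$ has integral one. It is a uniformly nondegenerate Gaussian density multiplied by one plus a polynomial with coefficients $O(1/m)$. It can be negative only outside a ball of radius $m^{1/C}$, so its negative part has mass $O(m^{-1200})$. Let $R_j$ have density proportional to its positive part.

Compare the density of $T_j+\tau_1\mathbf Z$ with the convolution of $\varrho_j$ and the law of $\tau\mathbf Z_j+\tau_1\mathbf Z$. Their Fourier transforms differ by $O(m^{-1200})$ in $L^1$, because the factor $e^{-\tau_1^2|y|^2/2}$ controls $|y|>\log m$. Hence the two functions differ by $O(m^{-1200})$ uniformly. Both have sub-Gaussian tail mass, which is $O(m^{-1200})$ outside the ball of radius $\log m$. Their $L^1$ distance is therefore $O(m^{-1200}\log^2m)$, which proves (\ref{eq:onecell}).

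\emph{Step 3: replacement from left to right.} In (\ref{eq:cells}), replace $T_j$ by $R_j+\tau\mathbf Z_j$ for $j=1,\dots,d$ in turn, taking all new vectors independent. At step $j$, the sum contains the Gaussian element
\begin{equation}\label{eq:avail}
\tau\iota_{j-1}\mathbf Z_{j-1}+Z_j(e_j-2e_{j-1}+e_{j-2}),
\end{equation}
where $\iota_0=0$, and this element is independent of the other terms. All terms lie in a finite-dimensional space of piecewise linear functions. For a linear functional $\cL$ on this space, write $l_j=\cL e_j$. The variance of $\cL$ applied to (\ref{eq:avail}) is
\[
\tau^2(l_{j-2}^2+l_{j-1}^2)+(l_j-2l_{j-1}+l_{j-2})^2\ \ge\ \tau_1^2(l_{j-1}^2+l_j^2),
\]
for some $\tau_1>0$ depending only on $\tau$. Thus (\ref{eq:avail}) is distributed as $\tau_1\iota_j\mathbf Z$ plus an independent Gaussian element. By (\ref{eq:onecell}), step $j$ costs at most $Cn^{-11}$ in total variation. All $d$ steps cost at most $Cn^{-10}$.

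\emph{Step 4: comparison with $\Gamma$.} After the last step, there is an independent Gaussian summand whose variance under $\cL$ is at least $\tau^2h_0\sum_{j=1}^dl_j^2$. The function $z\mapsto\cL\varphi_z$ is orthogonal to affine functions. It differs from $\cL\Pi\theta_z$ by $\cL\varphi_{z/Q}$, which is affine in $z$. By (\ref{eq:hats}) and Jensen's inequality,
\[
\mathrm{Var}(\cL\Pi U)=\int_0^1(\cL\varphi_z)^2dz\le\int_0^1(\cL\Pi\theta_z)^2dz\le h_0\sum_{j=1}^dl_j^2 .
\]
The final law is therefore smooth. Averaging over the orders fixed in Step 1 completes the proof.
\end{proof}

\subsection{Comparison with the statistic and its limit}

Let $\tilde J$ interpolate the points $(z_k,J_k)$ linearly, and put $\tilde S=\omega\tilde J$ on $I$.

\begin{lemma}\label{lem:ends}
Uniformly over tubes $A$,
\[
P(Y\in A)=\begin{cases}P(\tilde S\in A)+o(\rho_n),&s=1,\\ P(U\in A)+o(1/n),&s=0.\end{cases}
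\]
\end{lemma}

\begin{proof}
For $s=1$, take $\xi_t=\epsilon_t$ and write $\epsilon^*=\max_t|\epsilon_t|$. Then $J_k$ is the inner product of the errors with the normalized residual of $((t-k)_+)_t$ after regression on $1$ and $t$. The vector $(\phi_{z_t}(z_k))_t$ has the same normalized residual.

The midpoint rule has error $O(n^{-2})$ for functions whose derivatives have bounded variation. Apply it to $\phi_z(u)$, $z\phi_z(u)$, and $\phi_z(u)^2$. The line fitted to $(\phi_{z_t}(z_k))_t$ is then uniformly $O(n^{-2})$, and the mean squared residual is $\omega(z_k)^2+O(n^{-2})$. Hence
\[
J_k=S(z_k)/\omega(z_k)+O(n^{-3/2}\epsilon^*)\qquad\text{for }z_k\in[\delta/4,1-\delta/4].
\]
Between design points in this range, $|(S/\omega)''|\le C\sqrt n\,\epsilon^*$. It follows that $\|\tilde S-S\|\le Cn^{-3/2}\epsilon^*$. Also, $S'$ varies by at most $Cmn^{-1/2}\epsilon^*$ over a cell of length $h_0$, so $\|S-\Pi S\|\le Cm^2n^{-3/2}\epsilon^*$. By (\ref{eq:noise}), except with probability $O(n^{-10})$,
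\[
\|\tilde S-Y\|\le\varepsilon_n:=C(m^2n^{-3/2}\epsilon^*+h_0^{3/2}\log n).
\]
The variable $\varepsilon_n$ is determined by $\mathcal G_1$ and the errors outside $\mathcal C_1$. Conditioning on these and using Lemmas~\ref{lem:component} and~\ref{lem:shift}(c), we get
\[
|P(\tilde S\in A)-P(Y\in A)|\le P(Y\in A^{\varepsilon_n}\setminus A^{-\varepsilon_n})+Cn^{-10}\le CE\varepsilon_n+Cn^{-10}.
\]
Splitting the errors at $\sqrt n$ gives
\[
E\epsilon^*\le\big(nE[\epsilon^4;|\epsilon|\le\sqrt n]\big)^{1/4}+nE[|\epsilon|;|\epsilon|>\sqrt n]\le2\sqrt n\,\rho_n^{1/4}.
\]
Since $n\rho_n$ is bounded away from zero, $E\varepsilon_n\le Cm^2n^{-1/4}\rho_n+o(1/n)=o(\rho_n)$.

For $s=0$, let $f_0=1$ and $f_k(z)=\sqrt2\cos(\pi kz)$ for $k\ge1$. Put $W_k=\int f_k\,dW$ and $a_k(u)=\int f_k(z)\phi_z(u)\,dz$. Then $U=\sum_kW_ka_k$, and two integrations by parts give $|a_k(u)|\le Ck^{-2}$ for $k\ge1$.

The vectors $(n^{-1/2}f_k(z_t))_t$, $0\le k<n$, are orthonormal, so we may take $\xi_t=n^{-1/2}\sum_{k<n}W_kf_k(z_t)$. At the design points, the cosines of index $2jn\pm k$ agree up to sign with the cosine of index $k$, and those of index $(2j+1)n$ vanish. Therefore, for $k<n$,
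\[
\frac1n\sum_tf_k(z_t)\phi_{z_t}(u)=a_k(u)+O(n^{-2}).
\]
Consequently, $\mathrm{Var}\{S(u)-U(u)\}\le C(n\cdot n^{-4}+\sum_{k\ge n}k^{-4})\le Cn^{-3}$.

Moreover, $U'$ is $W$ plus a quadratic with Gaussian coefficients. Gaussian tail bounds at the knots and over the cells, together with (\ref{eq:noise}), now give $\|Y-U\|\le Ch_0^{3/2}\log n$ except with probability $O(n^{-10})$. This bound is $o(1/n)$, and Lemma~\ref{lem:shift}(c) finishes the proof.
\end{proof}

\subsection{The upper bounds and the expansion}

Fix a tube $A$ and let $\psi(s)=P(Y\in A)$, which is a polynomial in $s$. Write $Y^i$ and $Y^{ij}$ for $Y$ with the indicated summands removed. Define
\begin{align*}
\Psi_n(a)&=\frac1n\sum_iP(Y^i+a\varphi_{z_i}\in A)\quad\text{at }s=0,\\
\Theta_{n,s}(a,b)&=\frac1{n^2}\sum_{i\ne j}P(Y^{ij}+a\varphi_{z_i}+b\varphi_{z_j}\in A).
\end{align*}
Differentiating the product measure gives $\psi'(0)=\nu_n\Psi_n$ and $\psi''(s)=(\nu_n\otimes\nu_n)\Theta_{n,s}$. This yields a form of the expansion of \citet{bergstrom}:
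\begin{equation}\label{eq:berg}
\psi(1)=\psi(0)+\nu_n\Psi_n+\mathcal R_n,\qquad
\mathcal R_n=\int_0^1(1-s)\,(\nu_n\otimes\nu_n)\Theta_{n,s}\,ds .
\end{equation}

We first show that
\begin{equation}\label{eq:nnorms}
\|\Psi_n\|_{4.9}+\|\Theta_{n,s}\|_{3.1}\le C .
\end{equation}
Assign to each pair $(i,j)$ a class $\mathcal C_c$ containing neither index, and write $Y=Y_c+Y_c'$. By Lemma~\ref{lem:component}, we may replace $Y_c$ in the $(i,j)$ term by $R^{(c)}+\Gamma$, where $R^{(c)}$, $\Gamma$, and $(\xi_t)$ are independent. This changes the term by $O(n^{-10})$ uniformly in $(a,b)$. The total effect on the norm is $O(n^{-10}r_0^{-6.2})=o(1)$.

The new term does not involve $\xi_i$ or $\xi_j$. We restore these variables on an event where they are bounded, a device used by \citet{cckk22}. Let $w_i=\one\{|\xi_i|\le2\}/P(|\xi_i|\le2)\le4/3$. The term equals
\[
E\Big[w_iw_j\,\Omega\Big(R^{(c)}+Y_c'+\big(a-\tfrac{\xi_i}{\sqrt n}\big)\varphi_{z_i}+\big(b-\tfrac{\xi_j}{\sqrt n}\big)\varphi_{z_j}\Big)\Big].
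\]
Condition on $R^{(c)}$ and $(\xi_t)$. The path $R^{(c)}+Y'_c$ is the same for all pairs assigned to $c$, so it can be absorbed into the tube. If $w_i\neq0$, an $r$-difference in $a$ is a $3r$-difference in $a-\xi_i/\sqrt n$, because $r\ge r_0\ge n^{-1/2}$.

The absolute values in Lemma~\ref{lem:diff} are inside the integrals. The lemma therefore bounds the weighted sum over any subset of the pairs. Use (\ref{eq:d2}) for two differences, and (\ref{eq:d1}) for a difference and a point evaluation. Two point evaluations give at most one. The same argument with a single index treats $\Psi_n$, and (\ref{eq:nnorms}) follows.

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
The definitions and the Cauchy--Schwarz inequality give $\lambda_n^2\le\rho_n\le\lambda_n\to0$. By (\ref{eq:nnorms}) and Lemma~\ref{lem:nu}(a), we have $|\psi'(0)|\le C\lambda_n$ and $|\psi''(s)|\le C\lambda_n^2$. If $A=-A$, then $\Psi_n$ is even, and Lemma~\ref{lem:nu}(b) gives $|\psi'(0)|\le C\rho_n$. Now apply (\ref{eq:berg}) and Lemma~\ref{lem:ends}, noting that $\{\mathbf J\in R\}=\{\tilde S\in A\}$ for a tube that constrains only design points.
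\end{proof}

The same bounds show that $\psi(s)-P(U\in A)\to0$ uniformly in $s$ and $A$. Also, $E\|Y-Y^i\|\le Cn^{-1/2}$, and $\|\varphi_{z_i}-\phi_z\|\le Ch_0$ when $|z-z_i|\le1/n$. By Lemma~\ref{lem:shift}(c),
\begin{equation}\label{eq:conv}
\Psi_n-\Psi_A\to0,\qquad\Theta_{n,s}-\Theta_A\to0,
\end{equation}
uniformly in $s$, $A$, and bounded $(a,b)$.

To handle the endpoints of the search interval, set $\bar G(w)=G(e^w/(1+e^w))$. Substitution in the covariance of $G$ shows that $\bar G$ is stationary, with
\begin{equation}\label{eq:stat}
\mathrm{Cov}\{\bar G(0),\bar G(w)\}=\tfrac32e^{-|w|/2}-\tfrac12e^{-3|w|/2}=1-\tfrac38w^2+O(|w|^3).
\end{equation}
Put $\bar F_x(\ell)=P(\sup_{[0,\ell]}|\bar G|\le x)$, so that $F_\delta(x)=\bar F_x(\ell_\delta)$. For $y>0$, the difference $\bar F_x(\ell)-\bar F_x(\ell+y)$ is the probability of an exceedance in $[-y,0)$ and none in $[0,\ell]$. This is nonincreasing in $\ell$, so the monotone function $\bar F_x$ is convex. Since its values lie in $[0,1]$, it has Lipschitz constant at most $1/\ell$ on $[\ell,\infty)$. In particular,
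\begin{equation}\label{eq:round}
\sup_x|F_{\delta_n}(x)-F_\delta(x)|=O(1/n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a) and of (\ref{eq:edge})]
The admissible $k$ run from $n\delta_n$ to $n-n\delta_n$. Hence $\{\Jd\le x\}=\{\tilde S\in A\}$, where
\[
A=\{f:|f|\le x\omega\text{ on }I_n\},\qquad I_n=\Big[\delta_n-\frac1{2n},\,1-\delta_n-\frac1{2n}\Big].
\]
On the logit scale, $I_n$ has length $\ell_{\delta_n}+O(n^{-2})$. Therefore $P(U\in A)=F_{\delta_n}(x)+O(n^{-2})$.

The endpoints of $I_n$ tend to $\delta$ and $1-\delta$. By path continuity and Lemma~\ref{lem:shift}(c), (\ref{eq:conv}) remains true with $\Psi_x$ and $\Theta_x$ in place of $\Psi_A$ and $\Theta_A$, uniformly in $x$. By (\ref{eq:norms}) and (\ref{eq:nnorms}), Lemma~\ref{lem:nu}(b) applies to $\Psi_n-\Psi_x$ along any sequence of values of $x$. With (\ref{eq:berg}) and Lemma~\ref{lem:ends}, this gives
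\begin{equation}\label{eq:master}
P(\Jd\le x)=F_{\delta_n}(x)+\nu_n\Psi_x+\mathcal R_n+o(\rho_n),\qquad|\mathcal R_n|\le C\lambda_n^2,
\end{equation}
uniformly in $x$. Theorem~\ref{thm:rate}(a) follows from (\ref{eq:round}) and Lemma~\ref{lem:nu}(b).

Suppose now that $E\epsilon^4<\infty$. The remainder in (\ref{eq:q1}) is at most $C\min(a^4,|a|^{4.9})$. Dominated convergence therefore gives $n\nu_n\Psi_x\to\kappa_4q_1(x)$ uniformly in $x$. Next, apply Lemma~\ref{lem:nu}(c) to $\Theta_{n,s}$. Let $n\to\infty$ using (\ref{eq:conv}), and then let $y\downarrow0$. This shows that $n(\nu_n\otimes\nu_n)\Theta_{n,s}\to2\kappa_3^2q_2(x)$ uniformly in $s$ and $x$. Thus $n\mathcal R_n\to\kappa_3^2q_2(x)$, and (\ref{eq:master}) becomes (\ref{eq:edge}).
\end{proof}

\subsection{The tail of the correction and the lower bounds}\label{sec:lower}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:edge}]
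By (\ref{eq:stat}), Pickands' theorem \citep[Theorem 12.2.9]{llr} gives, for each $\ell>0$,
\[
P\Big(\sup_{[0,\ell]}\bar G>x\Big)\sim\frac{\sqrt3}{4\pi}\,\ell\,e^{-x^2/2},\qquad x\to\infty .
\]
The covariance (\ref{eq:stat}) is positive, so increments of $\bar G$ have variance at most two. By Gaussian concentration, the probability that $\bar G$ both exceeds $x$ and falls below $-x$ on $[0,\ell]$ is $o(e^{-x^2/2})$.

Fix a finite partition of $[0,\ell]$ into intervals. For each piece and each sign, consider the event that $\pm\bar G$ exceeds $x$ on that piece. The probabilities of these events add up asymptotically to that of their union, so their pairwise intersections have probability $o(e^{-x^2/2})$. By monotonicity, the same holds when the levels are changed by $O(1/x)$. Bonferroni's inequalities and approximation by step functions now give, for continuous $f$,
\begin{equation}\label{eq:tail}
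P\Big(\sup_{[0,\ell]}|\bar G+f/x|>x\Big)\sim\frac{\sqrt3}{2\pi}\,e^{-x^2/2}\int_0^\ell\cosh f(w)\,dw .
\end{equation}

Put $p_x=1-F_\delta(x)$ and $H_x(b)=\{1-\Psi_x(b/x)\}/p_x$. The $g_z$ are uniformly bounded on $I$, and $p_{x-C/x}=O(p_x)$. Hence $H_x$ is bounded on compact sets, uniformly for large $x$. Dominated convergence and (\ref{eq:tail}) give
\begin{equation}\label{eq:H}
H_x(b)\to\frac1{\ell_\delta}\int_\delta^{1-\delta}\!\!\int_0^1\cosh\{bg_z(u)\}\,dz\,\frac{du}{u(1-u)}=1+\frac{b^2}2+\gamma_\delta b^4+O(b^6).
\end{equation}
To check the coefficients, note that $z\mapsto\phi_z(u)$ is piecewise linear, with values $u(1-u)^2$, $-2u^2(1-u)^2$, and $u^2(1-u)$ at $z=0,u,1$. Thus
\[
\int_0^1g_z(u)^2dz=1,\qquad\int_0^1g_z(u)^4dz=\frac95\Big\{\frac1{u(1-u)}-5+8u(1-u)\Big\}.
\]
Integration in $u$ gives (\ref{eq:gamma}), and Jensen's inequality gives $\gamma_\delta\ge1/24$.

Now use (\ref{eq:d1}) with $\Pi$ the identity, $\tau=1$, the tube that defines $F_\delta(x)$, and $p=p_x$. Here $L\sim x/\sqrt2$. Lemma~\ref{lem:taylor}, applied to $a\mapsto\{1-\Psi_x(a/L)\}/p_x$ on $[-1,1]$, shows that for all large $x$,
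\begin{equation}\label{eq:Htaylor}
|H_x(b)-1-t_2(x)b^2-t_4(x)b^4|\le C|b|^{4.9},\qquad|b|\le1,
\end{equation}
with bounded coefficients. Comparison with (\ref{eq:q1}) identifies them as
\[
t_2(x)=-\frac{q_0(x)}{p_xx^2},\qquad t_4(x)=-\frac{q_1(x)}{p_xx^4}.
\]
By (\ref{eq:H}) and (\ref{eq:Htaylor}), the only limit point of $(t_2(x),t_4(x))$ as $x\to\infty$ is $(1/2,\gamma_\delta)$. This proves the tail formula for $q_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $E\epsilon^4=\infty$, so that $n\rho_n\to\infty$. For each $y>0$, the Cauchy--Schwarz inequality gives
\[
\lambda_n\le y^3/\sqrt n+\big(\rho_nE[\epsilon^2;|\epsilon|>y]\big)^{1/2}.
\]
Hence $\lambda_n^2=o(\rho_n)$. Define
\[
\Xi_x(a)=\frac{F_\delta(x)+q_0(x)a^2-\Psi_x(a)}{\min(a^2,a^4)},\qquad
\pi_n(da)=\frac{n\min(a^2,a^4)}{\rho_n}\,P\Big(\frac{|\epsilon|}{\sqrt n}\in da\Big).
\]
Each $\pi_n$ is a probability measure. By (\ref{eq:q1}) and Lemma~\ref{lem:shift}(c), $\Xi_x$ extends continuously to $[0,\infty]$, with $\Xi_x(0)=-q_1(x)$ and $\Xi_x(\infty)=q_0(x)$. Since $\nu_n$ annihilates quadratics, (\ref{eq:round}) and (\ref{eq:master}) give
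\[
P(\Jd\le x)-F_\delta(x)=-\rho_n\int\Xi_x\,d\pi_n+o(\rho_n).
\]

Suppose that $\Delta_n/\rho_n\to0$ along a subsequence. Along a further subsequence, $\pi_n$ converges weakly to a probability measure $\pi_*$ on $[0,\infty]$. Then $\int\Xi_x\,d\pi_*=0$ for every $x$. Consider
\[
\frac{\Xi_x(a)}{p_xx^4}=\frac{H_x(ax)-1-t_2(x)a^2x^2}{x^4\min(a^2,a^4)}.
\]
This ratio is bounded below uniformly in $a$ and large $x$: use (\ref{eq:Htaylor}) when $ax\le1$, and $H_x\ge0$ otherwise.

As $x\to\infty$, the ratio tends to $\gamma_\delta>0$ at $a=0$ and to zero at $a=\infty$. For $0<a<\infty$, it tends to infinity. Indeed, $|g_z(1/2)|\ge1/2$ on a set of $z$ of positive measure, so $1-\Psi_x(a)\ge P(Z>x-a/2)/C$, while $p_x\le Ce^{-x^2/2}$.

Fatou's lemma now forces $\pi_*$ to be the point mass at infinity. But then $q_0(x)=0$ for every $x$, which contradicts $t_2(x)\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
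Fix $x>0$. The convex function $\bar F_x$ is positive, because centered balls have positive Gaussian measure. It tends to zero at infinity, because the covariance (\ref{eq:stat}) does. Its left derivative at $\ell_\delta$ is therefore finite and strictly negative. By (\ref{eq:edge}), there is a $c_x>0$ such that
\[
n\{P(\Jd\le x)-F_\delta(x)\}=c_x(\lfloor n\delta\rfloor+1-n\delta)+\kappa_4q_1(x)+\kappa_3^2q_2(x)+o(1).
\]
Consecutive values of $\lfloor n\delta\rfloor-n\delta$ differ by at least $\delta$ in absolute value. Hence the right side does not converge, and $\limsup_nn\Delta_n>0$.
\end{proof}

\end{document}
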